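# On the number, spacing and shape of the actuators selected by a concave prior in sparse optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract** An elliptic tracking problem with a concave $L^q$ control cost of weight $\alpha$, $0<q<1$, and an $H^1$-regularization of weight $\mu$ is considered. The domain is bounded, convex and of dimension two or three, there are no control constraints, and the desired state $z\in H_0^1$ has a bounded Laplacian. We ask how many actuators, i.e. connected components of $\{u\ne0\}$, a globally optimal control $u$ uses. For small weights with $\mu\ll\alpha^{3/2}$ we prove that every actuator is close to a ball and that any two are separated on an explicit length scale. If $\Delta z$ is continuous, their asymptotic density is determined up to constant factors. In the plane it has order $(\alpha^2\mu^{1-q})^{-1/(7-3q)}|\Delta z|^{(4-2q)/(7-3q)}$. For $\alpha^{3/2}\ll\mu\ll1$, in contrast, the support of the control asymptotically fills $\{\Delta z\neq0\}$.

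**Keywords** Sparsity · Concave priors · Optimal control · Actuator placement · Pattern formation

## 1 Introduction

Sparsity-promoting costs are used in the control of partial differential equations because the support of an optimal control indicates where devices should be installed [9, 20]. Hintermüller and Wu [13, Sect. 4.4] proposed to use a concave prior for this purpose, together with a small $H^1$-term that secures existence of a solution. For the bridge prior they computed a control with very small support and large magnitude. This raises the question of what the model actually recommends. How many devices does it place, how far apart are they, and how does this depend on the $H^1$-weight, which was introduced only for analytical reasons?

For models of this kind, existence, optimality conditions and algorithms are studied in [3, 14, 16]. In finite dimensions, lower bounds on the nonzero entries limit the size of the support [8]. We are not aware of a result on the number or spacing of the components in function space. The main difficulty is that an energy bound does not control this number, since many weak components may cost very little.

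The closest results come from the calculus of variations. By [4, 17], the sum of the two control costs, suitably rescaled, $\Gamma$-converges to a concave functional on atomic measures. This explains concentration, but it does not detect components of vanishing mass. For concave mass costs coupled to a Wasserstein distance, see [5]. For perimeter energies with Coulomb repulsion, uniform energy distribution is proved in [1] and droplet phases are described in [11, 15, 18]. Equidistribution of equal point charges is proved in [19]. In our problem the control is unbounded and may change sign, the masses are free, and the interaction is of fourth order and has no local maximum principle.

We answer the question for global minimizers of the unconstrained problem with the bridge prior, on bounded convex domains of dimension $d\in\{2,3\}$. Two scales $\ell$ and $\varepsilon$, given in (2.2), govern the solution. When both are small and $\Delta z$ is bounded, every actuator is nearly a ball of diameter $O(\varepsilon\ell)$. Its distance from the other actuators and from the boundary is at least of order $\ell$ (Theorem 4.3). No exceptional components occur, even where $\Delta z$ changes sign. For continuous $\Delta z\not\equiv0$ we obtain matching upper and lower bounds for the local density (Theorem 5.2). In the plane, the number of actuators satisfies
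$$
N\asymp(\alpha^2\mu^{1-q})^{-\frac1{7-3q}}\int_\Omega|\Delta z|^{\frac{4-2q}{7-3q}}\,dx .
$$
In particular, $N\to\infty$ as $\mu\to0$ with $\alpha$ fixed. The constants are not identified, and we do not prove that the ratio of the two sides converges. The key step is a Hölder estimate for the adjoint state that holds on all scales, uniformly in the parameters.

Section 2 introduces the model and its optimality conditions. The uniform estimates are derived in Sect. 3 and applied to individual actuators in Sect. 4. Section 5 counts the actuators and shows that $\mu\sim\alpha^{3/2}$ is the threshold for sparsity.

## 2 Control problem with a concave prior

Let $S=(-\Delta)^{-1}$ with homogeneous Dirichlet conditions, and let $\|\cdot\|$ denote the $L^2$-norm. We consider
$$
\min_{u\in H_0^1(\Omega)}J(u)=\frac12\|Su-z\|^2+\frac\mu2\|\nabla u\|^2+\frac\alpha q\int_\Omega|u|^q\,dx\tag{2.1}
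$$
under the following hypotheses:

1. (domain) $\Omega\subset\mathbb R^d$ is open, bounded and convex, and $d\in\{2,3\}$.
2. (parameters) $0<q<1$ and $\alpha,\mu>0$.
3. (desired state) $z=Sf$ with $|f|\le1$.

For bounded $f$ the last bound is a normalization, since $(u,z,\alpha)$ may be replaced by $(u/b,z/b,\alpha b^{q-2})$ for any $b>0$. A global minimizer exists by [13, Theorem 4.1], and $u$ always denotes one. It is continuous by Theorem 2.1 below. Its *actuators* are the connected components of $\{u\ne0\}$.

With $\kappa=2(d+2)+3d(1-q)$, define
$$
\ell=\big(\alpha^{d+2}\mu^{d(1-q)}\big)^{1/(2\kappa)},\qquad \varepsilon=(\mu^2/\alpha^3)^{1/\kappa}.\tag{2.2}
$$
Thus $\mu=\ell^6\varepsilon^{d+2}$ and $\alpha=\ell^4\varepsilon^{-d(1-q)}$. We also need the exponents
$$
\beta=\frac{2-q}{2+d(2-q)},\qquad\theta=2-(d+2)\beta=q+d(1-q)\beta,
$$
$$
a=(4-d)\frac{1-\theta}{2-\theta}=\frac{2(4-d)(1-q)}{(d+2)(2-q)},\qquad s=\frac d{4-a}=\frac{d(d+2)(2-q)}{2\kappa}.
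$$
They satisfy $0<a<\frac12<\theta<1$.

Unless stated otherwise, the positive constants $c,C$ and those implicit in $\asymp$ depend only on $\Omega$ and $q$. Except in Theorem 5.5, we assume
$$
\ell\le1,\qquad\varepsilon\le\varepsilon_0,\tag{2.3}
$$
where $\varepsilon_0=\varepsilon_0(\Omega,q)>0$ is sufficiently small. For fixed $\alpha$, this holds for all small $\mu$.

### 2.1 Rescaling

Set $X=\Omega/\ell$, $U(x)=u(\ell x)$ and $F(x)=f(\ell x)$. Functions on $X$ are extended by zero. In these variables $S$ denotes the solution operator on $X$, and
$$
\ell^{-4-d}J(u)=\tfrac12\|S(U-F)\|^2+E(U),
$$
where $E(W)=E(W;\mathbb R^d)$ and
$$
E(W;G)=\int_G\frac{\varepsilon^{d+2}}2|\nabla W|^2+\frac{\varepsilon^{-d(1-q)}}q|W|^q .
$$
This is the functional studied in [17]. Let $E_1$ denote it for $\varepsilon=1$, and put
$$
c_*=\inf\{E_1(V):V\in H^1(\mathbb R^d)\text{ has compact support},\ \|V\|_{L^1}=1\}.\tag{2.4}
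$$
For admissible $V$, the inequalities of Hölder and Nash give $1\le(\int|V|^q)\|V\|^{2(1-q)}$ and $\|V\|^{1+2/d}\le C\|\nabla V\|$. Hence $c_*>0$. A change of variables shows that
$$
E\big(M\rho^{-d}V(\cdot/\rho)\big)=M^\theta E_1(V)\qquad\text{for }M>0,\ \rho=\varepsilon M^\beta.\tag{2.5}
$$
Consequently,
$$
E(W)\ge c_*\|W\|_{L^1}^\theta\qquad\text{for }W\in H^1_0(X).\tag{2.6}
$$

By convexity, $S$ maps $L^2(X)$ onto $H^2(X)\cap H_0^1(X)$, and on this space
$$
\|\nabla^2\phi\|\le C\|\Delta\phi\|;\tag{2.7}
$$
see [12, Theorem 3.2.1.2]. The constant is invariant under dilations. The adjoint state $p=S^2(F-U)$ is therefore continuous on $\overline X$, vanishes on $\partial X$, and satisfies
$$
\int_X\Delta p\,\Delta\phi=\int_X(F-U)\phi\qquad\text{for }\phi\in H^2(X)\cap H_0^1(X).\tag{2.8}
$$
Expanding the tracking term, we see that minimality is equivalent to
$$
E(U)-E(U+v)+\langle p,v\rangle\le\tfrac12\|Sv\|^2\qquad\text{for }v\in H_0^1(X).\tag{2.9}
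$$

### 2.2 Optimality conditions

We use the same letter $A$ for an actuator and its rescaled copy. We write $U_A=U1_A$ and $U_\pm=\max(\pm U,0)$.

**Theorem 2.1** (Necessary optimality conditions) *The function $U$ is continuous on $\mathbb R^d$. For every actuator $A$ we have $U_A\in H_0^1(X)$ and*
$$
-\varepsilon^{d+2}\Delta U+\varepsilon^{-d(1-q)}|U|^{q-2}U=p\ \text{ in }A,\qquad-\varepsilon^{d+2}\Delta|U_A|\le|p|\ \text{ in }\mathcal D'(\mathbb R^d).\tag{2.10}
$$
*For $W\in\{U,U_+,-U_-,U_A\}$ and $\zeta\in C^2(\mathbb R^d)$,*
$$
\int\zeta pW=\int\zeta\big(\varepsilon^{d+2}|\nabla W|^2+\varepsilon^{-d(1-q)}|W|^q\big)-\frac{\varepsilon^{d+2}}2\int W^2\Delta\zeta.\tag{2.11}
$$

*Proof* In this proof, constants may depend on all data. Let $U+v$ be the harmonic replacement of $U$ in a ball $B_r\Subset X$. By (2.9) and the subadditivity of $|\cdot|^q$, we have $\|\nabla v\|^2\le C\int_{B_r}(1+v^2)$. For small $r$, Poincaré's inequality gives $\|\nabla v\|^2\le Cr^d$. Hence
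$$
\int_{B_\rho}|\nabla U|^2\le C(\rho/r)^d\int_{B_r}|\nabla U|^2+Cr^d\qquad(\rho<r).
$$
Interior continuity follows from the standard iteration lemma and Morrey's Dirichlet growth theorem [10, Chap. III].

Next take $v=-\min(U_+,t\zeta)$ in (2.9), with $0\le\zeta\in C_c^\infty(\mathbb R^d)$ and $t>0$. The prior does not increase, so
$$
t\varepsilon^{d+2}\int_{\{U_+>t\zeta\}}\nabla U_+\cdot\nabla\zeta\le t\int|p|\zeta+O(t^2).
$$
Thus $-\varepsilon^{d+2}\Delta U_+\le|p|$, and likewise for $U_-$. It follows that $|U|\le\varepsilon^{-d-2}S|p|$, which gives continuity at $\partial X$.

The functions $(|U|-t)_+1_A$ have compact support in $A$ and converge in $H^1$ as $t\downarrow0$, so $U_A\in H_0^1(X)$. The preceding variation, applied to $U_A$, proves the inequality in (2.10). The equation follows from variations with compact support in $A$. Finally, (2.11) follows by differentiating the objective along $U+t\zeta W$ at $t=0$. □

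## 3 Uniform estimates

For $x\in X$ write $X_R(x)=X\cap B_R(x)$. By $\chi_R$ we denote a smooth cutoff with values in $[0,1]$, equal to one on $B_R(x)$ and supported in $B_{2R}(x)$. All these cutoffs are translates and dilates of one fixed function.

For $1\le R\le C/\ell$, the convex set $X_R(x)$ contains a ball of radius $cR$. In the concentric ball of half that radius we inscribe a regular simplex with vertices $x_0,\dots,x_d$. Its barycentric coordinates $\lambda_k$ satisfy $|\lambda_k|+R|\nabla\lambda_k|\le C$ on $B_R(x)$.

After dilation by $1/R$, the sets $X_R(x)$ are uniformly bi-Lipschitz images of a ball. Let $\phi\in H^2(X)$. The Sobolev–Poincaré inequality for $\nabla\phi$ and Morrey's inequality yield an affine function $\pi$ with
$$
\sup|\phi-\pi|+R^{1/2}[\phi-\pi]_{1/2}\le CR^{2-d/2}\|\nabla^2\phi\|_{L^2(X_R(x))}.\tag{3.1}
$$
Here the supremum and the Hölder seminorm are taken on $X_R(x)$. Let $\|\cdot\|_R$ be the norm dual to $\sup|\cdot|+R^{1/2}[\cdot]_{1/2}$, so that $\|v\|_R\le\|v\|_{L^1}$. If $v$ vanishes outside $X_R(x)$ and annihilates affine functions, then (2.7), (3.1) and duality give
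$$
\|Sv\|^2\le CR^{4-d}\|v\|_R^2.\tag{3.2}
$$

Our first goal is to bound the finite quantity
$$
\Lambda=1+\sup_{x\in X}\Big[\operatorname*{osc}_{X_1(x)}p+\Big(E(U;B_1(x))+\int_{X_1(x)}|\nabla^2p|^2\Big)^{1/2}\Big].
$$
We put $T=1+\varepsilon^{1/4}\Lambda$ and shall show that $\Lambda\le CT$. Note that (3.1) implies
$$
|p(x)-p(x')|\le C\Lambda|x-x'|^{1/2}\qquad\text{for }x,x'\in X,\ |x-x'|\le1.\tag{3.3}
$$

### 3.1 Insertion technique

The next lemma allows Dirac masses to be used as perturbations. Each mass is replaced by two small bumps, whose positions are averaged in order to weaken their interaction with $U$.

**Lemma 3.1** *Let $1\le R\le C/\ell$, and let $v\in H_0^1(X)$ vanish outside $X_R(x)$. Let $\nu=\sum m_k\delta_{y_k}$ have at most $d+2$ terms, with $B_{2\sqrt\varepsilon}(y_k)\subset X_R(x)$, and put $|\nu|=\sum|m_k|$. If $v+\nu$ annihilates affine functions, then*
$$
E(U)-E(U+v)+\langle p,v+\nu\rangle\le C\Big[R^{4-d}(\|v\|_R+|\nu|)^2+|\nu|^\theta+\varepsilon^{1/4}\big(\Lambda+E(v)^{1/2}\big)|\nu|\Big].
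$$

*Proof* We may assume $m_k\ne0$. Let $\eta_t$ be a standard radial mollifier supported in $B_t$. Put $b_k=m_k\eta_{t_k}$ with $t_k=\varepsilon\min(1,|m_k|)^\beta$. By (2.5), $E(b_k)\le C(|m_k|^\theta+m_k^2)$. For $|\xi|<\sigma:=\sqrt\varepsilon$ set
$$
w_\xi=\frac12\sum_k\big[b_k(\cdot-y_k-\xi)+b_k(\cdot-y_k+\xi)\big].
$$
This function acts on affine functions as $\nu$ does, and $\|w_\xi\|_{L^1}\le|\nu|$. By subadditivity of the prior,
$$
E(U+v+w_\xi)\le E(U+v)+C(|\nu|^\theta+|\nu|^2)+\varepsilon^{d+2}\langle\nabla(U+v),\nabla w_\xi\rangle .
$$
Insert $v+w_\xi$ into (2.9), use (3.2), and average over $\xi$ with density $\eta_\sigma$. In the terms linear in $w_\xi$, this function is replaced by $\bar w=\sum_k(b_k*\eta_\sigma)(\cdot-y_k)$.

The $k$th summand of $\bar w$ is supported in $B_{2\sigma}(y_k)$, and its gradient has norm at most $C|m_k|\sigma^{-(d+2)/2}$. The averaged cross term is therefore at most
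$$
C(\varepsilon/\sigma)^{(d+2)/2}\big(\Lambda+E(v)^{1/2}\big)|\nu| .
$$
Finally, (3.3) gives $|\langle p,\bar w-\nu\rangle|\le C\sigma^{1/2}\Lambda|\nu|$. □

**Lemma 3.2** *For all $x\in X$ and $R\ge1$ we have $\operatorname{osc}_{X_R(x)}p\le C(R^a+T)$.*

*Proof* It suffices to treat $R\le\max(1,\operatorname{diam}X)$. Let $\pi_R$ be the affine interpolant of $p$ at $x_0,\dots,x_d$. Consider first a point $y$ with $B_{2\sqrt\varepsilon}(y)\subset X_R(x)$. Apply Lemma 3.1 with $v=0$ and
$$
\nu=\pm m\Big(\delta_y-\sum_k\lambda_k(y)\delta_{x_k}\Big),\qquad m=R^{-(4-d)/(2-\theta)}.
$$
Since $R^{4-d}m=m^{\theta-1}=R^a$, division by $m$ yields
$$
|p(y)-\pi_R(y)|\le C(R^a+T).\tag{3.4}
$$
By convexity, every point of $X_R(x)$ is within $C\sqrt\varepsilon$ of such a point $y$. Moreover $|\nabla\pi_R|\le C\Lambda$, because $\operatorname{osc}_{X_R(x)}p\le CR\Lambda$. Hence (3.3) extends (3.4) to all of $X_R(x)$.

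We now compare dyadic scales, as in Campanato's argument [10]. Applying (3.4) at $R$ and $2R$ gives
$$
|\nabla\pi_R-\nabla\pi_{2R}|\le C(R^a+T)/R .
$$
Continue up to the first radius $\bar R=2^jR\ge\operatorname{diam}X$. As $p=0$ on $\partial X$, we have $|\pi_{\bar R}|\le C(\bar R^a+T)$ on $\partial X$, and hence on $X$. Thus $|\nabla\pi_{\bar R}|\le C(\bar R^a+T)/\bar R$. Since $a<1$, summation gives $|\nabla\pi_R|\le C(R^a+T)/R$. Together with (3.4), this proves the assertion. □

### 3.2 Hölder estimate for the adjoint state

**Lemma 3.3** *The following estimates hold for every $x\in X$.*

(a) $Z:=\sup_{x'\in X}\varepsilon^{d+2}\int_{B_1(x')}U^2\le C\varepsilon\Lambda^2\le CT^2$.

(b) *With $M=\int_{B_2(x)}|U|$,*
$$
E(U;B_1(x))\le C\Big(M^2+M^\theta+TM+\varepsilon^{d+2}\int_{B_2(x)}U^2\Big).
$$

(c) *Let $R\ge1$ and $\bar p=p-k$ with $k\in\mathbb R$. If $k=0$ or $B_{2R}(x)\subset X$, then*
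$$
c\int_{X_R(x)}|\nabla^2p|^2+\int\chi_R^4\bar pU\le\int\chi_R^4\bar pF+CR^{-4}\int_{X_{2R}(x)}\bar p^2 .
$$

*Proof* (a) For $\lambda\ge0$ we have $1\le\varepsilon\lambda+4\varepsilon^{-2}(1+\lambda)^{-2}$. Expansion in Dirichlet eigenfunctions gives
$$
\|\chi_1U\|^2\le\varepsilon\|\nabla(\chi_1U)\|^2+4\varepsilon^{-2}\|(1-\Delta)^{-1}(\chi_1U)\|^2 .
$$
If $\phi=(1-\Delta)^{-1}g$ and $\|g\|=1$, then $\|\phi\|,\|\nabla\phi\|,\|\Delta\phi\|\le1$. Testing (2.8) with $\chi_1\phi$ gives $|\langle\chi_1U,\phi\rangle|\le C\Lambda$, which bounds the last norm above. Therefore $Z\le C\varepsilon(\Lambda^2+Z)+C\varepsilon^d\Lambda^2$, and (a) follows for small $\varepsilon_0$.

(b) Let $v=-\chi_1U$ and $g=1-\chi_1$. The identity $\int|\nabla(gU)|^2=\int g^2|\nabla U|^2-\int U^2g\Delta g$ shows that
$$
E(U)-E(U+v)\ge E(U;B_1(x))-C\varepsilon^{d+2}\int_{B_2(x)}U^2 .
$$
Apply Lemma 3.1 with $R=2$ and $\nu=-\sum_k\langle v,\lambda_k\rangle\delta_{x_k}$. Here $|\nu|\le CM$, and $E(v)\le C\Lambda^2$ by (a). Since $v+\nu$ has total mass zero, Lemma 3.2 gives $|\langle p,v+\nu\rangle|\le CTM$. This proves (b).

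(c) Put $I_2=\|\chi_R^2\Delta p\|$, $I_1=R^{-1}\|\chi_R\nabla p\|$ and $I_0=R^{-2}\|\bar p\|_{L^2(X_{2R}(x))}$. Integration by parts gives $I_1^2\le I_2I_0+CI_0^2$. Testing (2.8) with $\chi_R^4\bar p$, we obtain
$$
\int(F-U)\chi_R^4\bar p\ge I_2^2-CI_2(I_1+I_0)\ge\tfrac12I_2^2-CI_0^2 .
$$
It remains to note that $\|\nabla^2(\chi_R^2\bar p)\|\le C(I_2+I_0)$ by (2.7). □

**Theorem 3.4** (Uniform bounds) *Under (2.3) we have $\Lambda\le C$ and*
$$
|p(x)-p(x')|\le C|x-x'|^a\qquad\text{for all }x,x'\in\overline X.\tag{3.5}
$$

*Proof* Fix $x\in X$. By Lemma 3.2, $\operatorname{osc}_{X_4(x)}p\le CT$. We claim that
$$
E(U;B_1(x))+\int_{X_1(x)}|\nabla^2p|^2\le CT^2.\tag{3.6}
$$
Suppose first that $|p|\le T$ somewhere in $X_4(x)$. Then $|p|\le CT$ on this set. By (2.11), $\int\chi_1^4pU\ge qE(U;B_1(x))-CZ$. Hence (3.6) follows from Lemma 3.3(a) and from Lemma 3.3(c) with $k=0$.

Otherwise $B_4(x)\subset X$, and we may assume $p>T$ there. Identity (2.11) for $-U_-$ gives $\int\chi_2U_-\le CZ/T\le CT$. By (2.8),
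$$
\int\chi_2U=\int\chi_2F-\int(p-p(x))\Delta^2\chi_2\le CT .
$$
Thus $\int_{B_2(x)}|U|\le CT$. Now Lemma 3.3(b) bounds the first term in (3.6), and Lemma 3.3(c) with $k=p(x)$ bounds the second.

We have shown that $\Lambda\le C(1+\varepsilon^{1/4}\Lambda)$, so $\Lambda\le C$ for small $\varepsilon_0$. Estimate (3.5) follows from Lemma 3.2 for $|x-x'|\ge1$, and from (3.3) and $a<1/2$ otherwise. □

### 3.3 Local mass estimate

The adjoint state need not be uniformly bounded. Its size determines a local mass and a local length:
$$
P(x)=1+|p(x)|,\qquad m(x)=P(x)^{-1/(1-\theta)}\le1,\qquad L(x)=P(x)^{1/a}\ge1 .
$$
These quantities satisfy
$$
m=L^{a+d-4},\qquad m^\theta=Pm=L^{4-d}m^2.\tag{3.7}
$$
By (3.5), each of them varies by at most a bounded factor on $X_6(x)$.

**Lemma 3.5** *For every $x\in X$ we have $\int_{B_1(x)}|U|\le Cm(x)$.*

*Proof* On a unit cube, Poincaré's inequality with a median gives $\int V^2\le C\int|\nabla V|^2+C(\int|V|^q)^{2/q}$. Apply this to $V=\varepsilon^dU(\varepsilon\,\cdot)$. The energy in each cube is bounded by Theorem 3.4, so summation over cubes yields
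$$
\varepsilon^{d+2}\int_{B_4(x)}U^2\le C\varepsilon^2E(U;B_5(x)).\tag{3.8}
$$
Let $M=\int_{B_2(x)}|U|$. By (2.6) applied to $\chi_2U$, we have $M\le C$. Define
$$
K=\sup_{x'\in X}E(U;B_1(x'))/m(x')^\theta ,
$$
which is finite. Then $E(U;B_5(x))\le CKm(x)^\theta$.

By (3.5) there is a constant $P_0$ such that $P(x)>P_0$ implies $|p|\ge P(x)/2$ on $X_4(x)$. If $P(x)\le P_0$, then $M\le Cm(x)$ and $E(U;B_1(x))\le Cm(x)^\theta$ by the bounds already proved.

If $P(x)>P_0$, apply (2.11) with $\zeta=\chi_2$ to $U_+$ and to $-U_-$. With (3.8), this gives $P(x)M\le CKm(x)^\theta$, that is, $M\le CKm(x)$. Since $M+M^2\le CM^\theta$, Lemma 3.3(b) and (3.8) now yield
$$
E(U;B_1(x))\le C(K^\theta+\varepsilon^2K)\,m(x)^\theta .
$$
Taking the supremum over both cases, we obtain $K\le C(1+K^\theta+\varepsilon^2K)$. Hence $K\le C$, and $M\le Cm(x)$ in both cases. □

## 4 Geometry of the actuators

For an actuator $A$, let $M_A=\int|U_A|$. In the original variables, $M_A=\ell^{-d}\int_A|u|$.

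### 4.1 Size of an actuator

The first step below is the nondegeneracy argument familiar from free boundary problems [2, 7]. We apply it to a single component.

**Lemma 4.1** *Let $A$ be an actuator and $x\in A$. Evaluate $P,m,L$ at $x$, and put $\rho=\varepsilon m^\beta$. For $0<r\le1$ there is $c(r)>0$ such that*
$$
\int_{B_{r\rho}(x)}|U_A|\ge c(r)\,m.\tag{4.1}
$$
*Moreover,*
$$
M_A\asymp m,\qquad\operatorname{diam}A\asymp|A|^{1/d}\asymp\rho,\qquad\max|U_A|\asymp m\rho^{-d}.\tag{4.2}
$$
*Finally, there is $c_1>0$ such that $B_{c_1L}(x)\subset X$, and on this ball $p$ has the sign of $U_A$ and $|p|\asymp P$.*

*Proof* Put $V(\xi)=\rho^dm^{-1}|U_A(x+\rho\xi)|$. Dividing (2.10) by $P=m^{\theta-1}$, we find that in $B_1$
$$
\Delta V\ge-C_0,\qquad\text{and}\qquad\Delta V\ge V^{q-1}-C_0\ \text{ where }V>0 .
$$
Let $h_0=(1+C_0)^{-1/(1-q)}$. Suppose that $V\le h_0$ on $B_{r/2}$. Then $V-|\xi|^2/(2d)$ is subharmonic on $B_{r/2}\cap\{V>0\}$, positive at the origin, and nonpositive where $V=0$. It is therefore positive somewhere on $\partial B_{r/2}$. In either case, there is $\xi_0\in\overline B_{r/2}$ with $V(\xi_0)\ge\min(h_0,r^2/(8d))$. For $t\le r/2$, the mean of $V$ over $B_t(\xi_0)$ is at least $V(\xi_0)-C_0t^2$. Choosing $t$ small proves (4.1).

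Suppose that $A$ contains a point at distance $t\le1/2$ from $x$. By connectedness, it meets every sphere about $x$ of smaller radius. Applying (4.1) at points on spheres spaced $C\rho$ apart, and comparing with Lemma 3.5, gives $t\le C\rho$. As $\rho\le\varepsilon_0$, it follows that $\operatorname{diam}A\le C\rho$ and $M_A\asymp m$.

The mean value inequality also gives $V(0)\le C\int V+C\le C$. Since $x\in A$ is arbitrary, $\max|U_A|\le Cm\rho^{-d}$. The remaining bounds in (4.2) follow from $M_A\le|A|\max|U_A|$.

Finally, (2.11) with $\zeta=1$ and (2.6) give
$$
\int pU_A\ge qc_*M_A^\theta\ge cPM_A.\tag{4.3}
$$
Thus $p\operatorname{sgn}U_A\ge cP$ at some point of $A$. Recall that $L^a=P\geq1$ and $p=0$ on $\partial X$. The last assertion now follows from (3.5) if $c_1$ and $\varepsilon_0$ are small. □

### 4.2 Separation and shape

**Lemma 4.2** *Let $0<\tau\le1$ and $0<t\le\min(c_1,1)/4$, and let $\varepsilon$ be sufficiently small depending on $\tau,t,\Omega,q$. Let $x$ belong to an actuator, and evaluate $m,L$ at $x$. If $\mathcal F$ consists of one or two actuators meeting $B_{tL}(x)$, then*
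$$
\sum_{A\in\mathcal F}E(U_A)\le(c_*+\tau)\Big(\sum_{A\in\mathcal F}M_A\Big)^\theta+Ct^am^\theta,
$$
*where $C$ is independent of $\tau$ and $t$.*

*Proof* By Lemma 4.1, the members of $\mathcal F$ lie in $B_{2tL}(x)$, have masses comparable to $m$, and have a common sign. We take this sign to be positive.

Fix a nonnegative $V$, admissible in (2.4), with $E_1(V)\le c_*+\tau$. Rescale it by (2.5) to mass $\sum_{\mathcal F}M_A$. By Lemmas 3.5 and 4.1, at most $C$ actuators meet $B_t(x)$, each of diameter at most $C\varepsilon$. For small $\varepsilon$, some translate $w$ of the rescaled function is therefore supported in $B_t(x)\cap\{U=0\}$.

Put $v=w-\sum_{\mathcal F}U_A$. Then
$$
E(U)-E(U+v)=\sum_{\mathcal F}E(U_A)-E(w),\qquad E(v)\le C .
$$
We apply Lemma 3.1 with $R=L$ and $\nu=-\sum_k\langle v,\lambda_k\rangle\delta_{x_k}$. This radius is admissible because $B_{c_1L}(x)\subset X$. The function $v$ has mean zero and vanishes outside $B_{2tL}(x)$, so
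$$
\|v\|_L\le Ct^{1/2}m,\qquad|\nu|\le Ctm .
$$
By (3.5), $|\langle p,v+\nu\rangle|\le C(t^a+t)Pm$. Using (3.7), we conclude that
$$
E(U)-E(U+v)\le C(t^a+t^\theta+t)m^\theta\le Ct^am^\theta .
$$
Since $E(w)\le(c_*+\tau)(\sum_{\mathcal F}M_A)^\theta$, the assertion follows. □

We now state the first main result in the original variables.

**Theorem 4.3** (Structure of optimal controls) *Assume hypotheses 1–3 and (2.3). Every actuator $A$ of every global minimizer $u$ of (2.1) has the following properties.*

(i) *We have $M_A\le C$ and*
$$
\operatorname{diam}A\asymp|A|^{1/d}\asymp\varepsilon\ell M_A^\beta,\qquad\max_A|u|\asymp\varepsilon^{-d}M_A^{1-d\beta}.
$$

(ii) *The distance from $A$ to $\partial\Omega$ and to any other actuator is at least $c\ell M_A^{-(4-d)/(2-\theta)}$. In particular, these distances are at least $c\ell$, and there are at most $C\ell^{-d}$ actuators.*

(iii) *For each $\tau>0$ there is $\varepsilon_\tau=\varepsilon_\tau(\Omega,q)>0$ such that, if $\varepsilon\le\varepsilon_\tau$, then $A$ is contained in a ball $B$ with $|A|\ge(1-\tau)|B|$.*

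*Proof* Assertion (i) follows from (4.2).

(ii) The distance to the boundary is covered by Lemma 4.1. Suppose that $x\in A$ and that another actuator $A'$ meets $B_{tL}(x)$. Both masses are comparable to $m$. Strict concavity, (2.6) and Lemma 4.2 give
$$
cm^\theta\le c_*\big(M_A^\theta+M_{A'}^\theta-(M_A+M_{A'})^\theta\big)\le C(\tau+t^a)m^\theta .
$$
Fix $\tau$ and $t$ so small that this is impossible, and decrease $\varepsilon_0$ accordingly. Since $L\asymp M_A^{-(4-d)/(2-\theta)}$, assertion (ii) follows.

(iii) Consider any sequence of problems with $\varepsilon_n\to0$ and any actuators $A_n$. Translate $|U_{A_n}|$ and rescale it by (2.5) to a function $V_n$ of mass one. By (4.2), the supports can be placed in a fixed ball. By Lemma 4.2 with a single actuator, $E_1(V_n)\to c_*$. A subsequence therefore converges weakly in $H^1$ and strongly in $L^2$ to a nonnegative minimizer $V$ of (2.4).

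By the Pólya–Szegő inequality, the symmetric decreasing rearrangement $V^*$ is also a minimizer, and $\|\nabla V^*\|=\|\nabla V\|$. In the ball where it is positive, $V^*$ solves $-\Delta V^*+(V^*)^{q-1}=\text{const}$. It is thus a nonconstant analytic function of the radius away from the center, and its critical set in this ball has measure zero.

The Brothers–Ziemer theorem [6] states that a nonnegative, compactly supported $V\in H^1$ with $\|\nabla V\|=\|\nabla V^*\|$ is a translate of $V^*$, provided that $\{\nabla V^*=0,\ 0<V^*<\operatorname{ess\,sup}V\}$ has measure zero. Hence $\{V>0\}$ is a ball $B$.

Convergence in $L^1$ gives $|B\setminus\{V_n>0\}|\to0$. Combined with (4.1), it also shows that $\{V_n>0\}$ eventually lies in any given neighborhood of $\overline B$. Thus no sequence with $\varepsilon_n\to0$ can violate (iii). □

## 5 Number of actuators and the threshold for sparsity

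It remains to relate the local length $L$ to the desired state.

**Lemma 5.1** (a) *If $F\ge F_0>0$ and $U\le0$ on $B_{2R}(x)\subset X$, then $R\le CF_0^{-s/d}$. The same holds with the signs of $F$ and $U$ reversed.*

(b) *There is a constant $C_1$ such that, for every point $x$ of an actuator,*
$$
\|F\|_{L^\infty(X_{C_1L(x)}(x))}\ge cL(x)^{-d/s}.
$$

*Proof* Recall that $d/s=4-a$. In case (a), (2.8) and (3.5) give
$$
cF_0R^d\le\int\chi_R(F-U)=\int(p-p(x))\Delta^2\chi_R\le CR^{a+d-4}.
$$
For (b), apply Lemma 3.3(c) with $k=0$ and $R=KL$, where $K\ge1$. We have $|p|\le CR^a$ on $X_{2R}(x)$, and $pU\ge0$ everywhere by Lemma 4.1. By (4.3) and (3.7),
$$
cL^{2a+d-4}\le C(KL)^{a+d}\|F\|_{L^\infty(X_{2KL}(x))}+C(KL)^{2a+d-4}.
$$
Since $2a+d-4<0$, the last term is absorbed for a sufficiently large constant $K$. □

For $\omega\subset\Omega$, let $N(\omega)$ be the number of actuators meeting $\omega$.

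**Theorem 5.2** (Density of actuators) *Assume hypotheses 1–3 and (2.3), and fix $f=-\Delta z\in C(\overline\Omega)$. Put $h(x)=\ell|f(x)|^{-s/d}$.*

(i) *Let $G\subset\Omega\cap\{f\ne0\}$ be compact, and let $\ell$ be sufficiently small depending also on $G$ and $f$. Every $x\in G$ is within $Ch(x)$ of an actuator on which $u$ has the sign of $f(x)$. Any actuator $A$ containing a point $x\in G$ is at distance at least $ch(x)$ from all others and satisfies $\int_A|u|\asymp|f(x)|h(x)^d$.*

(ii) *Let $\omega\subset\Omega$ with $|\partial\omega|=0$. Along any sequence of global minimizers with $\ell\to0$ and $\varepsilon\le\varepsilon_0$,*
$$
c\int_\omega|\Delta z|^s\le\liminf\ell^dN(\omega)\le\limsup\ell^dN(\omega)\le C\int_\omega|\Delta z|^s .
$$

*The constants $c,C$ depend only on $\Omega$ and $q$.*

*Proof* (i) Fix a large constant $C'$. For small $\ell$ and every $x\in G$, the ball $B_{C'h(x)}(x)$ lies in $\Omega$, and $1/2\le f/f(x)\le2$ on it. The first assertion now follows from Lemma 5.1(a).

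Let $x\in A\cap G$ and $L=L(x/\ell)$. By Theorem 4.3, $A$ has diameter at most $C\varepsilon\ell$ and is the only actuator meeting $B_{c\ell L}(x)$. Hence, for $\ell\le r\le c\ell L$, the ball $B_r(x)$ contains a ball of radius $r/4$ on which $u=0$. Lemma 5.1(a) excludes this when $r$ is a sufficiently large constant multiple of $h(x)\ge\ell$. Thus $\ell L\le Ch(x)$, and Lemma 5.1(b) then gives $\ell L\ge ch(x)$. The remaining assertions follow from Theorem 4.3(ii) and $M_A\asymp L^{a+d-4}$.

(ii) Take a grid of closed cubes $Q$ of side $t$. For cubes meeting $\omega$, put $f_Q=t+\sup_{3Q\cap\Omega}|f|$. At a point of $Q$ belonging to an actuator, Lemma 5.1(b) gives either $C_1\ell L\ge t$ or $L\ge cf_Q^{-s/d}$. For small $\ell$, the first alternative implies the second. Theorem 4.3(ii) and a packing argument yield
$$
\limsup\ell^dN(Q\cap\Omega)\le Cf_Q^s|Q| .
$$
Conversely, suppose that $Q$ lies in the interior of $\omega$ and that $g_Q=\min_Q|f|>0$. Pack $Q$ with disjoint balls of radius $C\ell g_Q^{-s/d}$. For a suitable $C$, each contains a whole actuator, by Lemma 5.1(a) and the diameter bound. For small $\ell$, the interior of $Q$ therefore contains at least $c\ell^{-d}g_Q^s|Q|$ actuators. Summing over the cubes and letting $t\to0$ proves (ii). □

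**Corollary 5.3** (Support, magnitude and tracking error) *Under the assumptions of Theorem 5.2, let $f\not\equiv0$ and let $\ell$ be sufficiently small. With constants depending also on $f$,*
$$
|\{u\ne0\}|\asymp\varepsilon^d,\qquad\|u\|_{L^\infty}\asymp\varepsilon^{-d},\qquad\|Su-z\|\asymp\ell^2,\qquad J(u)\asymp\ell^4 .
$$
*If $d=3$, then also*
$$
\|Su-z\|_{L^\infty}\asymp\ell^2/\varepsilon=(\alpha^8\mu^{1-3q})^{1/(19-9q)} .
$$
*Hence, for $d=3$, fixed $\alpha$ and $\mu\to0$, the optimal states converge uniformly to $z$ if and only if $q<1/3$.*

*Proof* The first four upper bounds follow from Theorems 3.4 and 4.3. By Theorem 5.2, a fixed ball on which $|f|\ge c$ contains at least $c\ell^{-d}$ actuators, each with $M_A\asymp1$. This gives the first two lower bounds.

In rescaled variables put $Y=S(F-U)$, so that the tracking error is $-\ell^2Y$. Next to the actuators just found there are disjoint balls of radius $c$ on which $U=0$. Testing $-\Delta Y=F$ with a cutoff shows that $\int Y^2\ge c$ on each of them. The other two lower bounds follow.

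Let $d=3$. Kato's inequality gives $-\Delta|Y|\le1+|U|$ in $\mathbb R^3$, and so
$$
|Y(x)|\le C\int_{B_1(x)}|Y|+C\int_{B_1(x)}\frac{1+|U(x')|}{|x-x'|}\,dx'\le C/\varepsilon .
$$
Here we used Theorem 3.4, the bound $|U|\le C\varepsilon^{-3}$ on $B_\varepsilon(x)$, and Lemma 3.5 outside this ball. Conversely, test $-\Delta Y=F-U$ with a cutoff of radius $C\varepsilon$ around an actuator with $M_A\asymp1$. This gives $c\le C\varepsilon\|Y\|_{L^\infty}+C\varepsilon^3$, which proves the lower bound when $\varepsilon$ is below a constant depending on $f$. For larger $\varepsilon$, it follows from the lower bound in $L^2$. □

*Example 5.4* The experiment in [13, Sect. 4.4] uses the unit square, a smooth desired state and $q=3/4$. For the corresponding continuous problem, with $\alpha$ fixed and $\mu\to0$, we obtain
$$
N(\Omega)\asymp\alpha^{-8/19}\mu^{-1/19}\int_\Omega|\Delta z|^{10/19}.
$$
The peak magnitude of the control has order $\mu^{-8/19}$, and the area of its support has order $\mu^{8/19}$. The number of devices thus diverges, although much more slowly than their magnitude.

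Finally, we show that the exponent in the condition $\mu\ll\alpha^{3/2}$ cannot be improved.

**Theorem 5.5** (Loss of sparsity) *Assume hypotheses 1–3 and fix $f$. If $\mu\to0$ and $\mu/\alpha^{3/2}\to\infty$, then the global minimizers of (2.1) converge to $f$ in $L^2(\Omega)$. In particular, $|\{f\ne0,\ u=0\}|\to0$.*

*Proof* The quadratic part of $J$ is minimized by $u_0=(1+\mu(-\Delta)^3)^{-1}f$, defined through the Dirichlet eigenfunctions. We have $\|u_0\|\le\|f\|$ and $u_0\to f$ in $L^2$. Since $\lambda^{-2}+\mu\lambda\ge\mu^{2/3}$ for all $\lambda>0$, the inequality $J(u)\le J(u_0)$ implies
$$
\frac{\mu^{2/3}}2\|u-u_0\|^2\le\frac\alpha q\int_\Omega|u_0|^q\le C\alpha .
$$
As $\alpha\mu^{-2/3}\to0$, the assertion follows. □

When both weights tend to zero, the condition $\mu\ll\alpha$ used in [13] is therefore not by itself enough to produce a sparse control.
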